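\documentclass{article}
\usepackage[lined,ruled]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\K}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\M}{{\sf M}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\qq}{\mathfrak{q}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{On Polynomial Multiplication in Graded Bases\\ With Short Product Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Giorgi has shown that polynomial multiplication in Chebyshev basis is linear time equivalent to multiplication in monomial basis. His reduction rests on the two-term formula for a product of Chebyshev polynomials. We prove that any product formula of bounded length is enough. Let $(p_n)$ be univariate polynomials over any field, with $\deg p_n=n$, such that the products $p_ip_j$ have a bounded number of terms in the basis $(p_n)$. Then multiplication in this basis and multiplication in monomial basis reduce to each other with $O(1)$ calls and $O(n)$ further operations. The reductions use $O(n)$ precomputed scalars, and the constants depend on the basis. We assume no orthogonality and nothing on the positions or the values of the terms. The proof goes through a classification: once multiplied by a fixed polynomial, the $p_n$ have boundedly many terms either in a basis of Newton type or in a basis of Chebyshev type attached to a quadratic function field.
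\end{abstract}

\section{Introduction}

Fast algorithms for polynomial multiplication are designed for the monomial basis, where the rule $x^ix^j=x^{i+j}$ turns a product into a convolution. Approximation theory and finite field arithmetic often supply polynomials in other bases, and one would like to know when the choice of basis affects the cost. We write $\M(n)$ for the number of field operations needed to multiply two polynomials of degree less than $n$ in monomial basis.

The general approach is to convert the operands. It costs $O(\M(n)\log n)$ operations for Newton bases \cite{Ger} and for orthogonal bases \cite{BSS10}, and $O(\M(n))$ for classical families such as those of Jacobi, Hermite and Laguerre \cite{BSS08}. Formulas which avoid conversions are given in \cite{KAHA} for bases with a three-term recurrence, but they are not subquadratic. The Chebyshev basis has received special attention \cite{BT,LPW,Gio,ACO} because of the identity
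\begin{equation}\label{eq:cheb}
2\,T_iT_j=T_{i+j}+T_{|i-j|}.
\end{equation}
Giorgi \cite{Gio} deduced from it that multiplication in Chebyshev basis and multiplication in monomial basis reduce to each other with two calls and $O(n)$ operations. He also observed that his method applies whenever (\ref{eq:cheb}) holds up to constant factors, as it does for Dickson polynomials. This raises two questions. Which other bases have a short product formula? And does a short formula, which at first sight gives only a quadratic algorithm, always lead to a fast one?

In this work, we answer both questions for graded bases, that is, bases $(p_n)$ of $\K[x]$ with $\deg p_n=n$, over an arbitrary field $\K$. Suppose that the number of terms of $p_ip_j$ in the basis $(p_n)$ is bounded. We prove that there is a nonzero polynomial $w$ such that the $wp_n$ have boundedly many terms in a \emph{model basis} (Theorem~\ref{thm:class}). There are only two kinds of models. The first one consists of Newton-type bases whose finitely many nodes are repeated with prescribed real frequencies, and it contains the monomial basis. The second one is attached to quadratic extensions of $\K(x)$, of any genus, and it contains the Chebyshev and Dickson bases. We deduce that multiplication in the basis $(p_n)$ is linear time equivalent to multiplication in monomial basis, up to a precomputation and to constants which depend on the basis (Theorem~\ref{thm:equiv}). To our knowledge, no subquadratic bound was known in this generality.

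The models come from classical constructions. Krichever and Novikov \cite{KN} showed that the functions on a curve with poles at two points have an ``almost graded'' basis, and our models of the second kind are close relatives of Akhiezer's polynomials on several intervals \cite{AT,CGI}. Our contribution is the converse: counting the terms of the products is enough to recover the curve. The main difficulty is that these terms may sit anywhere, so that the basis need not satisfy any recurrence of bounded order. We borrow Furstenberg's correspondence principle \cite{Fur}, the use of approximate homomorphisms from Hyers \cite{Hy} and from linearity testing \cite{BLR}, and Amitsur's countability argument \cite{Am}. The facts we use on function fields can be found in \cite{St}.

{\it Organization of the paper}. Section~\ref{sec:short} presents examples, defines the models and states the classification. Section~\ref{sec:curve} builds a curve from a basis with short products, and Section~\ref{sec:class} identifies this curve. The multiplication algorithm is described and analyzed in Section~\ref{sec:reduction}. Section~\ref{sec:equiv} gives the reverse reduction.

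\section{Bases With Short Products}\label{sec:short}

\subsection{Definition and Examples}

Rescaling the elements of a basis has a linear cost, so we assume that graded bases consist of monic polynomials. Our proofs allow a fixed extra factor in the product formula.

\begin{definition}
A graded basis $(p_n)$ of $\K[x]$ is \emph{short} if there are an integer $\tau$ and a monic polynomial $v$ such that every $v\,p_ip_j$ is a linear combination of at most $\tau$ of the $p_k$.
\end{definition}

The factor $v=x^2-1$ covers Chebyshev polynomials of the second kind. The following bases are short with $v=1$.
\begin{itemize}
\item The radix basis $x^if^j$, $0\le i<\deg f$, for a monic nonconstant polynomial $f$.
\item The Newton basis $p_n=x^{\lfloor\alpha n\rfloor}(x-1)^{n-\lfloor\alpha n\rfloor}$, for any real $0<\alpha<1$. Indeed, $p_{i+j-k}$ divides $p_ip_j$ as soon as $k\ge1/\alpha$.
\item The basis with $p_n=x^n$ for even $n$ and $p_n=x^n+c_nx^{\sigma(n)}$ for odd $n$, where the scalars $c_n$ and the even integers $0\le\sigma(n)<n$ are arbitrary. A monomial has at most two terms, so one can take $\tau=8$. The positions of the terms need not follow any rule.
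\end{itemize}

\subsection{Newton and Chebyshev Models}

We work in the field $\K((1/x))$ of Laurent series, where degrees and monic elements are defined as for polynomials. A \emph{model} is a ring $\OO$ with $\K[x]\subseteq\OO\subset\K((1/x))$, together with a function $\ord$, of one of the following two kinds.
\begin{description}
\item[Newton model.] Take distinct monic irreducible polynomials $f_1,\dots,f_r\in\K[x]$ and positive real numbers $\alpha_i$ with $\sum\alpha_i\deg f_i=1$. Let $\OO=\K[x]$ and $\ord g=\min_i\nu_{f_i}(g)/\alpha_i$, where $\nu_{f_i}$ is the multiplicity of $f_i$. The index set is $\N$.
\item[Chebyshev model.] Take a separable quadratic extension $F$ of $\K(x)$ contained in $\K((1/x))$, with conjugation $g\mapsto\bar g$. Let $\OO$ be the integral closure of $\K[x]$ in $F$, and $\ord g=-\deg\bar g$. The index set is $\Z$.
\end{description}
We set $\ord0=+\infty$. In both cases, nonzero elements $g,h\in\OO$ and $w\in\K[x]$ satisfy
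\begin{equation}\label{eq:ord}
\begin{gathered}
\ord(gh)\ge\ord g+\ord h,\qquad \ord(g+h)\ge\min(\ord g,\ord h),\\
\ord g\le\deg g,\qquad \ord w\ge-\deg w.
\end{gathered}
\end{equation}
In a Chebyshev model, the third inequality holds because $g\bar g$ is a nonzero polynomial.

For each index $n$, choose $e_n\in\OO$ monic of degree $n$ with $\ord e_n$ as large as possible. Such elements exist, and there is an integer $\kappa\ge0$ with
\begin{equation}\label{eq:kappa}
\ord e_n\ge n-\kappa\quad\text{for all }n.
\end{equation}
In a Newton model, compare with $\prod f_i^{\lfloor\alpha_in\rfloor}$ times a power of $x$. In a Chebyshev model, $x$ has two poles $\infty_+$ and $\infty_-$ of degree one, with valuations $-\deg g$ and $-\deg\bar g$. If $\kappa$ is twice the genus, the Riemann--Roch space of $n\infty_++(\kappa-n)\infty_-$ is strictly larger than that of $(n-1)\infty_++(\kappa-n)\infty_-$, which gives the required element.

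\begin{lemma}\label{lem:expand}
The $e_n$ form a basis of $\OO$, and the expansion of $g$ involves only indices $n$ with $\ord g\le n\le\deg g$. In particular, $e_ie_j$ involves only indices in $[i+j-2\kappa,\,i+j]$.
\end{lemma}
\begin{proof}
If $\deg g=n$, then $\ord e_n\ge\ord g$. Subtracting a multiple of $e_n$ thus lowers the degree without lowering $\ord$. Since nonzero elements satisfy $\ord\le\deg$, this process reaches zero using only indices at least $\ord g$. The last claim follows from (\ref{eq:ord}) and (\ref{eq:kappa}).
\end{proof}

The \emph{model basis} $(q_n)$ of $\K[x]$ is defined by $q_n=e_n$ in a Newton model, and by
\[
q_n=x^n\quad(0\le n\le\kappa),\qquad q_n=e_n+\bar e_n\quad(n>\kappa)
\]
in a Chebyshev model. Note that $\bar e_n$ involves only indices in $[-n,\kappa-n]$, so this is a graded basis. The Newton model with the single polynomial $f_1=x$ gives the monomials. The field $F=\K(z)$ with $x=z+a/z$ and $a\ne0$ gives $\kappa=0$, $e_n=z^n$ and the Dickson polynomials $q_n=z^n+(a/z)^n$ for $n>0$. For $a=1/4$ these are the monic Chebyshev polynomials.

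\begin{lemma}\label{lem:eq}
A family of polynomials has boundedly many terms in $(q_n)$ if and only if it has boundedly many terms in $(e_n)$. Every model basis is short, with $v=1$.
\end{lemma}
\begin{proof}
For the first claim we may assume that the model is a Chebyshev model. Each $q_n$ has at most $2\kappa+2$ terms in $(e_n)$. Conversely, if $f=\sum c_ne_n$ is a polynomial, then $f-\sum_{n>\kappa}c_nq_n$ is a polynomial of degree at most $\kappa$. The second claim follows from the first one and Lemma~\ref{lem:expand}.
\end{proof}

We can now state the classification, which is proved in the next two sections.

\begin{thm}\label{thm:class}
Let $(p_n)$ be a short graded basis of $\K[x]$, where $\K$ is any field. There are a Newton or Chebyshev model over $\K$ and a monic $w\in\K[x]$ such that the polynomials $wp_n$ have a bounded number of terms in the model basis. The model is determined by $(p_n)$.
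\end{thm}

Every model occurs, by Lemma~\ref{lem:eq}. We do not claim that every basis satisfying the conclusion is short.

\section{From Short Products To a Curve}\label{sec:curve}

Fix a short basis. Put $n_0=\deg v$ and $P_n=v\,p_{n-n_0}$ for $n\ge n_0$. Then $P_n$ is monic of degree $n$, and each $P_iP_j$ is a combination of at most $\tau$ of the $P_k$.

We fix a nonprincipal ultrafilter on $\N$. For a bounded real function $\chi$ on $\Z$, let $\EE_a\chi(a)$ be the limit of $\frac1N\sum_{a=1}^N\chi(a)$ along the ultrafilter. The \emph{density} of a subset of $\Z$ is the mean of its indicator function. It is finitely additive and invariant under translations. A function $\delta:\Z^2\to\N$ is \emph{tight} if $\EE_a\EE_b\,\mathbf 1[\delta(a,b)>\ell]$ tends to $0$ as $\ell\to\infty$.

\subsection{Letting the Degrees Go to Infinity}

Our first step keeps only the top coefficients of basis elements of very large degree. The \emph{depth} of a finite expansion is the difference between its largest and its smallest index.

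\begin{lemma}\label{lem:limit}
There are an uncountable algebraically closed field $\LL\supseteq\K$ and monic series $A_k,B_k,C_k,Y_k,Z_k\in\LL((1/x))$ of degree $k$, for $k\in\Z$, such that for all $a,b\in\Z$ and $m\ge n_0$:
\begin{enumerate}
\item $P_mA_a$ is a combination of at most $\tau$ of the $A_k$, and $P_mB_b$ of at most $\tau$ of the $B_k$;
\item $A_aB_b$ is a combination of at most $\tau$ of the $Z_k$;
\item $A_aB_bC_{-a-b}$ is a combination of at most $\tau^2$ of the $Y_k$.
\end{enumerate}
For fixed $m$, the depth of each of these four expansions is a tight function of $(a,b)$.
\end{lemma}
\begin{proof}
A product of $P_n$'s of total degree $d$ has an expansion $\sum_rc_rP_{d-r}$. Call $\{r:c_r\ne0\}$ its pattern. To a triple $(i,j,l)$ attach the family of the patterns of
\[
P_mP_{i+a},\quad P_mP_{j+b},\quad P_{i+a}P_{j+b},\quad P_{i+a}P_{j+b}P_{l-a-b}\qquad(a,b\in\Z,\ m\ge n_0),
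\]
a pattern being empty if some index is less than $n_0$. These patterns have at most $\tau,\tau,\tau$ and $\tau^2$ elements. The space $\Omega$ of all such families of subsets of $\N$ is closed in a countable power of $\{0,1\}$, hence compact and metrizable. The shifts in $a$ and in $b$ are commuting homeomorphisms of $\Omega$. They correspond to adding $(1,0,-1)$ and $(0,1,-1)$ to the triple. Take the triple uniform in $[N,2N]^3$, and let $\mu$ be a weak limit point, as $N\to\infty$, of the resulting distributions on $\Omega$. Then $\mu$ is invariant under both shifts.

Fix one of the patterns with $a=b=0$, and let $\chi_\ell$ be the indicator function of the event that it has an element larger than $\ell$. Patterns are finite, so $\int\chi_\ell\,d\mu\to0$. By Birkhoff's ergodic theorem applied twice, the averages of $\chi_\ell$ over the shifts in $b$, and then in $a$, converge almost everywhere to a function with the same integral. These limits decrease with $\ell$, so they tend to $0$ almost everywhere. There are countably many patterns to consider. Hence this holds for all of them at some point $\omega$ of the support of $\mu$. The point $\omega$ is the limit of the families attached to a sequence of triples $(i_s,j_s,l_s)$ whose three entries tend to infinity.

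Let $\LL$ be an uncountable algebraically closed field containing the ultrapower of $\K$. Define the coefficient of $x^{k-r}$ in $A_k$ as the class of the sequence, indexed by $s$, of the coefficients of $x^{i_s+k-r}$ in $P_{i_s+k}$. Define $B_k,C_k,Z_k,Y_k$ in the same way from $j_s$, $l_s$, $i_s+j_s$ and $i_s+j_s+l_s$. In an expansion $\sum c_rP_{d-r}$ of a product, the comparison of the coefficients of $x^{d-u}$ involves only $c_0,\dots,c_u$ and the $u+1$ top coefficients of each polynomial. These identities pass to the ultrapower. They give the announced expansions, whose patterns are those of $\omega$.
\end{proof}

\subsection{Avoiding Rare Indices}

Tightness controls most indices, but says nothing about the others. The expansions of $P_mA_a$ might rely on a set of uncontrolled indices which gets thinner as $m$ grows. The next lemma excludes this, uniformly in $m$. Let $S_m(a)$ be the set of indices occurring in the expansion of $P_mA_a$.

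\begin{lemma}\label{lem:rare}
There is $0<\eta\le1/20$ such that, for every $m\ge n_0$ and every set $G\subseteq\Z$ of density greater than $1-\eta$, some $a\in G$ satisfies $S_m(a)\subseteq G$.
\end{lemma}
\begin{proof}
Let $U(a,b)$ be the set of indices in the expansion of $A_aB_b$, and $\delta(a,b)$ its depth. Put $\varepsilon=1/20$ and $t_0=1$. For $0\le r<40\tau$, choose $\ell_r$ and define $t_{r+1}$ by
\[
\EE_a\EE_b\,\mathbf 1[\delta(a,b)>\ell_r]<\varepsilon/t_r,\qquad t_{r+1}=\tau^2(\ell_r+1)(t_r+\tau)/\varepsilon.
\]
Let $\eta=\varepsilon/t_{40\tau}$.

Now fix $m$ and $G$. Write $S(a)=S_m(a)$, and let $S'(b)$ be the set of indices of $P_mB_b$. Choosing first $N$ and then $N'$ along the ultrafilter, we get intervals of integers $I=[1,N]$ and $I'=[1,N']$ such that:
\begin{itemize}
\item fewer than $\eta N$ elements of $I$ lie outside $G$;
\item for each $r<40\tau$, fewer than $\varepsilon NN'/t_r$ pairs of $I\times I'$ have $\delta>\ell_r$;
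\item $S(a)\subseteq I$ for all but $\varepsilon N$ elements $a\in I$, and $S'(b)\subseteq I'$ for all but $\varepsilon N'$ elements $b\in I'$.
\end{itemize}
The last item uses the tightness of the depths of $P_mA_a$ and $P_mB_b$.

The \emph{weight} of $a'\in I$ is the number of $a\in I$ with $a'\in S(a)$. Weights on $I'$ are defined likewise from $S'$. The total weights are at most $\tau N$ and $\tau N'$. So there is $r<40\tau$ such that the elements with weight in $(t_r,t_{r+1}]$ have total weight at most $\varepsilon N$ in $I$ and at most $\varepsilon N'$ in $I'$. Write $t=t_r$, $t'=t_{r+1}$ and $\ell=\ell_r$. An element of $I$ or $I'$ is \emph{light} if its weight is at most $t$, and \emph{heavy} if its weight exceeds $t'$. There are at most $\tau N/t'\le\varepsilon N$ heavy elements in $I$, and at most $\tau N'/t'$ in $I'$. Put
\[
\Lambda(a,b)=\bigcup_{a'\in S(a)\text{ light}}[a'+b-\ell,\,a'+b]\ \ \cup\bigcup_{b'\in S'(b)\text{ light}}[a+b'-\ell,\,a+b'].
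\]
We consider three conditions on a uniform random pair $(a,b)\in I\times I'$.

(a) \emph{Every element of $S(a)$ and of $S'(b)$ is light or heavy.} This fails with probability at most $4\varepsilon$.

(b) \emph{We have $\delta(a',b)\le\ell$ for all light $a'\in S(a)$, and $\delta(a,b')\le\ell$ for all light $b'\in S'(b)$.} A pair $(a',b)$ with $a'$ light arises from at most $t$ pairs $(a,b)$, and similarly for $(a,b')$. So this fails with probability at most $2\varepsilon$.

(c) \emph{The set $\Lambda(a,b)$ meets no $U(a'',b)$ with $a''\in I$ heavy, and no $U(a,b'')$ with $b''\in I'$ heavy.} Fix $b$. The union of the sets $U(a'',b)$ over all heavy $a''$ has at most $\tau^2N/t'$ elements. A given integer lies in $\Lambda(a,b)$ for at most $(\ell+1)(t+\tau)$ values of $a\in I$. By the choice of $t'$, the first half of (c) fails for at most $\varepsilon N$ values of $a$. The second half is symmetric, so (c) fails with probability at most $2\varepsilon$.

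Let $\Phi_a$ and $\Psi_b$ be the sums of the terms with heavy index in the expansions of $P_mA_a$ and $P_mB_b$. We have
\[
(P_mA_a-\Phi_a)B_b-A_a(P_mB_b-\Psi_b)=A_a\Psi_b-\Phi_aB_b.
\]
Suppose that the three conditions hold, and expand both sides in the $Z_k$. The left side involves only indices in $\Lambda(a,b)$, by (a) and (b). The right side involves none of them, by (c). Both sides therefore vanish, and $\Phi_a=(\Psi_b/B_b)A_a$.

For some $b$, the three conditions hold for all $a$ in a set $J$ of at least $(1-8\varepsilon)N$ elements. If $\Psi_b\ne0$, the series $\Phi_a$ with $a\in J$ are linearly independent, since the $A_a$ are. But they lie in the span of the $A_k$ with $k$ heavy, whose dimension is at most $\varepsilon N$. Hence $\Psi_b=0$. So $\Phi_a=0$ for $a\in J$, which means that all the elements of $S(a)$ are light. Finally, at most $(1+t)\eta N\le2\varepsilon N$ elements $a\in I$ lie outside $G$ or have a light element of $S(a)$ outside $G$. As $2\varepsilon<1-8\varepsilon$, some $a\in J$ is as required.
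\end{proof}

\subsection{Sparse Sums on a Curve}

Let $E$ be a finite extension of $\LL(x)$. We denote its places by $\pp$ and their valuations by $\nu_\pp$. A \emph{real divisor} is a finite real combination $\Delta=\sum\Delta_\pp\,\pp$ of places, and $\|\Delta\|=\sum|\Delta_\pp|$. Given a real divisor $\Delta$ of degree $0$, an effective integral divisor $D$ and $d\in\Z$, we consider the $\LL$-vector space
\[
V_d(D)=\{g\in E^\times:\dv g\ge d\Delta-D\}\cup\{0\}.
\]
Its elements play the role of monomials of degree $d$. For nonzero $g\in V_d(D)$, the real divisor $\dv g-d\Delta+D$ is effective of degree $\deg D$. Therefore
\begin{equation}\label{eq:near}
|\nu_\pp(g)-d\Delta_\pp|\le\deg D\ \text{ for all }\pp,\qquad\|\dv g-d\Delta\|\le2\deg D.
\end{equation}

\begin{definition}
A real divisor $\Delta$ of degree $0$ is a \emph{carrier} if, for some fixed $D$, every $P_m$ is a sum of a bounded number of elements of $\bigcup_{d\in\Z}V_d(D)$.
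\end{definition}

A carrier has a nonzero coefficient at every pole $\pp$ of $x$, since $\nu_\pp(P_m)$ is not bounded below. Its pull-back to a finite extension of $E$ is a carrier. So are its nonzero real multiples, as one sees by rounding the indices and enlarging $D$.

For $\Delta\ne0$, let $\Theta=\sum\lceil|\Delta_\pp|\rceil\,\pp$, and let $\gamma$ be the least nonzero $|\Delta_\pp|$. Fix an integer $\lambda\ge2$ and elements $g_s\in V_{d_s}(D)$, for $1\le s\le k$. We call $r\in\N$ a \emph{free level} if no difference $|d_s-d_{s'}|$ lies in $(\lambda^r,\lambda^{r+1}]$. All levels but at most $k^2$ are free. At a free level, $|d_s-d_{s'}|\le\lambda^r$ is an equivalence relation. We call its classes \emph{groups}, and we add up the $g_s$ in each group.

\begin{lemma}\label{lem:group}
At a free level $r$, the sum of a group lies in $V_d(D+\lambda^r\Theta)$, where $d$ is any of its indices $d_s$. If $\lambda\ge4(\deg D+\deg\Theta)/\gamma$, the valuations of two nonzero group sums at any $\pp\in\supp\Delta$ differ by at least $\gamma\lambda^{r+1}/2$. In that case $\sum g_s=0$ only if every group sum is zero.
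\end{lemma}
\begin{proof}
The first claim follows from the definition of $\Theta$. By (\ref{eq:near}), the valuation of a nonzero group sum is within $\lambda^r(\deg D+\deg\Theta)\le\gamma\lambda^{r+1}/4$ of $d\Delta_\pp$. For two different groups, the numbers $d\Delta_\pp$ differ by at least $\gamma\lambda^{r+1}$. Lastly, nonzero elements with distinct valuations cannot add up to zero.
\end{proof}

\subsection{Construction of the Curve}

\begin{prop}\label{prop:carrier}
Some finite extension $E$ of $\LL(x)$ has a carrier.
\end{prop}
\begin{proof}
\emph{A finite-dimensional space.} Put $h(a,b)=A_aB_bC_{-a-b}$, and let $H$ be the span of $Y_0,Y_{-1},\dots,Y_{-\ell}$. Let $G$ be the set of $a$ such that $\{b:h(a,b)\in H\}$ has density greater than $3/4$. By tightness and Markov's inequality, we can choose $\ell$ so that $G$ has density greater than $1-\eta/2$. Fix $a_0\in G$ and put $\varphi_a=A_a/A_{a_0}$ for $a\in G$.

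Suppose that $a_1+a_2=a_3+a_4$ with all $a_i\in G$. For any $b$, with $b'=b+a_1-a_3$, we have
\begin{equation}\label{eq:quad}
\frac{\varphi_{a_1}\varphi_{a_2}}{\varphi_{a_3}\varphi_{a_4}}=\frac{h(a_1,b)\,h(a_2,b')}{h(a_3,b')\,h(a_4,b)}.
\end{equation}
Four sets of density greater than $3/4$ intersect, so for some $b$ the four factors on the right lie in $H$.

\emph{The field.} Consider the $\LL(x)$-algebra generated by $H$, the $\varphi_a^{\pm1}$, and the inverses of those $h(a,b)$ which lie in $H$. Let $E$ be its quotient by a maximal ideal. The dimension of $E$ over $\LL(x)$ is at most countable. So $E$ is algebraic over $\LL(x)$, because a transcendental element $y$ would give uncountably many independent elements $1/(y-c)$, $c\in\LL$. From now on, $H$ and $\varphi_a$ denote the images in $E$. Let $Q$ be the set of quotients $h_1h_2/(h_3h_4)$ of nonzero elements of $H$. Since $H$ has finite dimension, $\|\dv g\|$ is bounded for $g\in Q$.

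Any three translates of $G$ intersect. For each $d\in\Z$, choose $a$ with $a,a+d\in G$ and set $\psi_d=\varphi_{a+d}/\varphi_a$. By (\ref{eq:quad}), another choice of $a$ changes this quotient by a factor in $Q$. Using $a_0$, and then an element $a$ with $a,\,a+d,\,a+d+d'\in G$, we obtain
\begin{equation}\label{eq:quasi}
\varphi_a\in\psi_{a-a_0}\,Q\quad(a\in G),\qquad\psi_{d+d'}\in\psi_d\,\psi_{d'}\,Q\,Q\,Q\quad(d,d'\in\Z).
\end{equation}
As $\psi_0=1$, the field $E$ is generated over $\LL(x)$ by $H$ and $\psi_1$. It is thus a finite extension.

\emph{The divisor.} By (\ref{eq:quasi}), there is $c_0$ with $\|\dv\psi_{d+d'}-\dv\psi_d-\dv\psi_{d'}\|\le c_0$ for all $d,d'$. Hence $2^{-k}\dv\psi_{2^kd}$ is a Cauchy sequence in the Banach space of summable real functions on the places. Its limit is additive in $d$, so it has the form $d\Delta$, and $\|\dv\psi_d-d\Delta\|\le c_0$.

The support of $\Delta$ is finite. Indeed, $\dv\psi_d$ is integral, so $\sum_\pp\sin^2(\pi d\Delta_\pp)\le\pi c_0$ for all $d$. The mean over $d$ of $\sin^2(\pi d\Delta_\pp)$ is $1/2$ unless $\Delta_\pp$ is an integer. So at most $2\pi c_0$ coefficients are not integers, and by summability only finitely many of the others are nonzero. Thus $\Delta$ is a real divisor, of degree $0$ by continuity. For some integer $c\ge1$ we have
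\[
\dv\varphi_a=(a-a_0)\Delta+R_a,\qquad\|R_a\|\le c\qquad(a\in G).
\]
Outside $\supp\Delta$, the divisor $R_a$ is integral and has at most $c$ places.

By Lemma~\ref{lem:rare}, for each $m$ there is $a$ with $\{a\}\cup S_m(a)\subseteq G$. Dividing the expansion of $P_mA_a$ by $A_a$ and passing to $E$ gives
\begin{equation}\label{eq:rep}
P_m=\sum_{a'\in S_m(a)}c_{a'}\,\varphi_{a'}/\varphi_a,\qquad c_{a'}\in\LL.
\end{equation}
The term of index $a'$ lies in $V_{a'-a}(D_1)$, where $D_1$ is the sum of the divisors $\lceil|R_k|\rceil$, taken coefficientwise, for $k\in\{a\}\cup S_m(a)$. Note that $\deg D_1\le\beta=(\tau+1)(c+\#\supp\Delta)$. In particular $\Delta\ne0$, since otherwise the number of poles of $P_m$ would be bounded.

\emph{Removing the dependence of $D_1$ on $m$.} Let $\Sigma$ consist of $\supp\Delta$ and of the places $\pp$ such that $\{k\in G:\pp\in\supp R_k\}$ has density greater than $\eta/(2\beta)$. It is a finite set, because the densities attached to finitely many places outside $\supp\Delta$ add up to at most $c$. Remove from $G$ every $k$ such that $\supp R_k$ contains a place of $\supp D_1\setminus\Sigma$. The remaining set has density greater than $1-\eta$. Applied to this set, Lemma~\ref{lem:rare} gives a second expression (\ref{eq:rep}) of $P_m$. Its divisor $D_2$ satisfies $\deg D_2\le\beta$ and $\supp D_1\cap\supp D_2\subseteq\Sigma$.

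Fix an integer $\lambda\ge\max(2,4(2\beta+\deg\Theta)/\gamma)$. Apply Lemma~\ref{lem:group} to the difference of the two expressions, with the divisor $D_1+D_2$ and a free level $r\le4\tau^2$. In each group, the contributions of the two expressions are equal. Their common value lies in
\[
V_d(D_1+\lambda^r\Theta)\cap V_d(D_2+\lambda^r\Theta)\subseteq V_d(D),\qquad\text{where } D=\beta\sum_{\pp\in\Sigma}\pp+\lambda^{4\tau^2}\Theta.
\]
The divisor $D$ does not depend on $m$, and $P_m$ is the sum of at most $\tau$ such values.
\end{proof}

\section{Classification of Short Bases}\label{sec:class}

\subsection{Uniqueness of the Carrier}

\begin{lemma}\label{lem:unique}
Two carriers $\Delta$ and $\Delta'$ on the same field $E$ are proportional.
\end{lemma}
\begin{proof}
Let $\pp$ be a pole of $x$, and suppose that $\Xi=\nu_\pp(x)\,(\Delta/\Delta_\pp-\Delta'/\Delta'_\pp)$ is nonzero. For each $m$, fix a decomposition of $P_m$ for each carrier, with at most $k$ terms. Let $\gamma$ be the smaller of the constants attached to $\Delta$ and $\Delta'$, and let $\lambda$ be a large integer. The implied constants below do not depend on $\lambda$, $r$ or $m$.

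For each $m$, all levels but at most $2k^2$ are free for both decompositions. Hence some $r\le4k^2$ is free for both decompositions for all $m$ in a set $J$ of density greater than $1/2$. For $m\in J$, let $g_m$ and $g'_m$ be the group sums of least valuation at $\pp$ in the two decompositions. By Lemma~\ref{lem:group}, both $P_m/g_m-1$ and $P_m/g'_m-1$ vanish at $\pp$ to order at least $\gamma\lambda^{r+1}/2$. In particular $\nu_\pp(g_m)=m\nu_\pp(x)$. By (\ref{eq:near}), the index of $g_m$ is $m\nu_\pp(x)/\Delta_\pp+O(\lambda^r)$, and similarly for $g'_m$. Therefore $\rho_m=g_m/g'_m$ satisfies
\[
\|\dv\rho_m-m\Xi\|=O(\lambda^r),\qquad\nu_\pp(\rho_m-1)\ge\gamma\lambda^{r+1}/2.
\]
Let $u=c\lambda^r$, where $c$ is a large integer independent of $\lambda$. There is $m$ with $m,m+u\in J$. Put $\rho=\rho_{m+u}/\rho_m$. As $\Xi\ne0$ and $c$ is large, $\dv\rho$ is nonzero, and its norm is $O(\lambda^r)$. So $\rho-1$ is a nonconstant function with $O(\lambda^r)$ poles, and it has a zero of order at least $\gamma\lambda^{r+1}/2$. This is impossible for large $\lambda$.
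\end{proof}

\subsection{The Two Possible Shapes}

\begin{lemma}\label{lem:two}
There is a carrier $\Delta$ on a field $E_0$ such that either $E_0=\LL(x)$, or $E_0$ is a separable quadratic extension of $\LL(x)$ whose conjugation sends $\Delta$ to $-\Delta$.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:carrier}, there is a carrier $\Delta$ on a finite extension $E$ of $\LL(x)$, which we may take normal. Let $\Gamma$ be its automorphism group. Each $\sigma\in\Gamma$ fixes the $P_m$, so $\sigma\Delta$ is a carrier with the same norm as $\Delta$. By Lemma~\ref{lem:unique}, $\sigma\Delta=\pm\Delta$. Let $\Gamma_0$ be the stabilizer of $\Delta$, and let $E_0$ be the field of the elements of $E$ which are separable over $\LL(x)$ and fixed by $\Gamma_0$. Its degree is $[\Gamma:\Gamma_0]\le2$. The group $\Gamma_0$ acts transitively on the places above each place of $E_0$. So $\Delta$ is the pull-back of a real divisor $\Delta_0$ of $E_0$, and it remains to show that $\Delta_0$ is a carrier.

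Let $\pi:E\to E_0$ be an $E_0$-linear map with $\pi(1)=1$, and let $D$ be the divisor attached to $\Delta$. For a place $\qq$ of $E_0$, the set
\[
W_\qq=\{g\in E:\nu_\pp(g)\ge-D_\pp\text{ for all }\pp\text{ above }\qq\}
\]
is a finitely generated module over the local ring of $\qq$. Thus $\nu_\qq\ge-b_\qq$ on $\pi(W_\qq)$, for some $b_\qq\in\N$. For almost all $\qq$, this module is generated by a fixed finite set, namely generators of the integral closure of $\LL[x]$ in $E$. So we can take $b_\qq=0$ for almost all $\qq$. If $g\in V_d(D)$ and $z$ is a uniformizer at $\qq$, then $gz^{-\lfloor d\Delta_{0,\qq}\rfloor}\in W_\qq$. Hence $\nu_\qq(\pi(g))\ge\lfloor d\Delta_{0,\qq}\rfloor-b_\qq$. This gives $\dv\pi(g)\ge d\Delta_0-D_0$ whenever $\pi(g)\ne0$, with $D_0$ independent of $d$. Since $\pi(P_m)=P_m$, we are done.
\end{proof}

We now determine $\Delta$. Rescale it so that its coefficient at some pole $\infty_+$ of $x$ is $-1$. After grouping the terms at a bounded free level and enlarging $D$, we may assume that the terms of each decomposition $P_m=\sum g_s$, with $0\ne g_s\in V_{d_s}(D)$, have distinct valuations at every $\pp\in\supp\Delta$. At such a place,
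\[
\nu_\pp(P_m)=\min_s\nu_\pp(g_s)=\min_s d_s\Delta_\pp+O(1).
\]
At $\infty_+$, this gives $\max_sd_s=m+O(1)$. If $\pp\in\supp\Delta$ is not a pole of $x$, then $\nu_\pp(P_m)\ge0$. This forces $\Delta_\pp>0$, and it also shows that the $d_s$ are bounded below. Since $\deg\Delta=0$, we are left with two cases.
\begin{itemize}
\item[(N)] $E_0=\LL(x)$, the coefficients of $\Delta$ at the finite places are nonnegative with sum $1$, and the indices $d_s$ are bounded below.
\item[(C)] $E_0$ is quadratic. The conjugation changes the sign of $\Delta$, so no finite place lies in its support. Thus $x$ has two poles and $\Delta=\infty_--\infty_+$.
\end{itemize}

\subsection{Back To the Base Field}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
An automorphism $\sigma$ of $\LL$ over $\K$ acts on $\LL(x)$ and extends to its algebraic closure. It fixes the $P_m$, so $\sigma\Delta$ is a carrier on $\sigma E_0$. We first prove the following claim. \emph{There are a model $\OO$ over $\K$ and a monic $w_1\in\LL[x]$ such that, for every term $g\in V_d(D)$ of the above decompositions, $w_1g$ lies in the $\LL$-span $\LL\OO$ of $\OO$ and satisfies}
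\begin{equation}\label{eq:window}
\deg(w_1g)\le d+O(1),\qquad\ord(w_1g)\ge d-O(1).
\end{equation}
Here $\ord$ is extended to $\LL\OO$ by the same formulas, $\nu_{f_i}$ being the exponent of the largest power of $f_i$ dividing a polynomial.

In case (N), Lemma~\ref{lem:unique} gives $\sigma\Delta=\Delta$ for all $\sigma$. Transcendental elements of $\LL$ have infinite orbits, and the orbit of an algebraic element is the set of roots of its minimal polynomial. Hence $\Delta=\sum\alpha_i\dv f_i$, where the $f_i\in\K[x]$ are monic and irreducible, $\alpha_i>0$ and $\sum\alpha_i\deg f_i=1$. This defines a Newton model. Since the indices $d$ are bounded below, the claim holds for any monic $w_1$ which vanishes to a high enough order at the finite places of $D$ and $\Delta$.

In case (C), we have $\sigma E_0=E_0$. Otherwise the compositum of these two fields would have an automorphism which fixes the pull-back of $\Delta$ and changes the sign of that of $\sigma\Delta$, contrary to Lemma~\ref{lem:unique}. Write $E_0=\LL(x,y)$ in normal form. If the characteristic is not $2$, then $y^2=R$ for a unique monic squarefree polynomial $R$, whose degree is even because $x$ has two poles. In characteristic $2$, we have $y^2+y=R$ for a unique combination $R$ of odd powers of $x$ and of the $1/(x-c)$, and no power of $x$ occurs, for the same reason.

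By uniqueness, $R$ is fixed by every $\sigma$, so its coefficients are purely inseparable over $\K$. Thus $R^q\in\K(x)$, where $q$ is a power of the characteristic, or $q=1$ in characteristic zero. The element $y^q$ still generates $E_0$, and it satisfies the same equation as $y$ with $R^q$ in place of $R$. By Hensel's lemma, this equation has a root in $\K((1/x))$. This root generates a separable quadratic extension $F$ of $\K(x)$, which defines a Chebyshev model. We identify $E_0$ with the compositum $\LL F\subset\LL((1/x))$. Up to changing the signs of $\Delta$ and of the indices, the valuation at $\infty_+$ is $-\deg$. Then $g\in V_d(D)$ satisfies $\deg g\le d+O(1)$ and $\deg\bar g\le-d+O(1)$. The functions whose finite poles are bounded by $D$ form a finitely generated $\LL[x]$-module, and $\LL\OO$ has rank two. So some monic $w_1$ multiplies the former into the latter. The claim is proved.

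Let $\theta:\LL\to\K$ be a $\K$-linear map with $\theta(1)=1$, and apply it to series coefficient by coefficient. The resulting map is $\K((1/x))$-linear and sends $\LL\OO$ to $\OO$. It does not increase degrees, it preserves divisibility by polynomials of $\K[x]$, and it commutes with the conjugation on $\LL\OO$. It therefore preserves the inequalities (\ref{eq:window}). So $\theta(w_1)P_m$ is a sum of boundedly many elements of $\OO$ for which $\deg-\ord$ is bounded. By Lemmas~\ref{lem:expand} and~\ref{lem:eq}, the monic polynomial $w=\theta(w_1)\,v$ is as required.

Finally, consider any model satisfying the conclusion of the theorem. By Lemma~\ref{lem:eq} and (\ref{eq:kappa}), its divisor $\sum\alpha_i\dv f_i$ or $\infty_--\infty_+$ is a carrier over $\LL$. By Lemma~\ref{lem:unique}, two such divisors become proportional in a common Galois extension of $\LL(x)$. The fixed field of their stabilizer is $\LL(x)$ for a Newton model and $\LL F$ for a Chebyshev model. In the first case, the divisor determines the $f_i$ and the $\alpha_i$. In the second case, applying $\theta$ after clearing denominators shows that $F=\LL F\cap\K((1/x))$.
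\end{proof}

\section{Reduction To the Monomial Basis}\label{sec:reduction}

Fix a short basis $(p_n)$, with its model and a polynomial $w$ given by Theorem~\ref{thm:class}. We count operations in $\K$. As for the roots of unity in an FFT, scalars which depend only on the basis and on $n$ are considered as precomputed. We will need $O(n)$ of them.

\subsection{A Direct Approach}

By (\ref{eq:ord}), (\ref{eq:kappa}) and Lemma~\ref{lem:expand}, the product $we_i$ involves only indices within a bounded distance of $i$. Hence, for $k=1$ and $k=2$, the polynomial $w^kp_m$ has boundedly many terms in $(e_i)$. Their indices satisfy $|i|\le m+O(1)$, and the top term is $e_{m+k\deg w}$. For a polynomial $a=\sum_{m<n}a_mp_m$, the two following tasks thus cost $O(n)$ operations.
\begin{itemize}
\item ${\tt Expand}_k$: given the $a_m$, compute the expansion of $w^ka$ in $(e_i)$.
\item ${\tt Recover}_k$: given this expansion, compute the $a_m$. For decreasing $m$, one reads $a_m$ as the coefficient of $e_{m+k\deg w}$, and subtracts $a_mw^kp_m$.
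\end{itemize}

It remains to multiply two elements $\sum a'_ie_i$ and $\sum b'_je_j$ of $\OO$. Their product is $\sum_dh_d$, where $h_d=\sum_{i+j=d}a'_ib'_j\,e_ie_j$. By Lemma~\ref{lem:expand}, $h_d$ involves only indices in $[d-2\kappa,d]$. Its expansion is therefore obtained from its coefficients of $x^d,\dots,x^{d-2\kappa}$, by solving a unit triangular system of size at most $2\kappa+1$. Write $e_i=\sum_{r\ge0}e_{i,r}x^{i-r}$, and define the Laurent polynomials
\begin{equation}\label{eq:hat}
\hat a_r(z)=\sum_ia'_i\,e_{i,r}\,z^i,\qquad\hat b_r(z)=\sum_jb'_j\,e_{j,r}\,z^j\qquad(0\le r\le2\kappa).
\end{equation}
The coefficient of $x^{d-u}$ in $h_d$ is the coefficient of $z^d$ in $\sum_{r=0}^u\hat a_r\hat b_{u-r}$. This proves the correctness of Algorithm {\tt PM-Short}.

\begin{algorithm}[!ht]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\DontPrintSemicolon
\caption{{\tt PM-Short}}
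\Input{$a,b\in\K[x]$ of degree less than $n$, in a short basis $(p_m)$.}
\Output{$ab$ in the basis $(p_m)$.}
$(a'_i):={\tt Expand}_1(a)$ and $(b'_j):={\tt Expand}_1(b)$\;
form $\hat a_r$ and $\hat b_r$ as in (\ref{eq:hat})\;
\For{$u=0$ {\bf to} $2\kappa$}{$\hat c_u:=\sum_{r=0}^u\hat a_r\,\hat b_{u-r}$, computed in monomial basis}
\ForEach{$d$}{expand $h_d$ in $(e_i)$ from the coefficients of $z^d$ in $\hat c_0,\dots,\hat c_{2\kappa}$}
\Return ${\tt Recover}_2(\sum_dh_d)$\;
\end{algorithm}

\subsection{Complexity Analysis}

The algorithm performs $(\kappa+1)(2\kappa+1)$ products in monomial basis, on operands with at most $2n+O(1)$ coefficients. By cutting the operands into blocks, each of them reduces to a bounded number of products of size $n$. All the other steps are linear. The total cost is $O(\M(n))$, and the polynomials $a$ and $b$ never have to be converted to the monomial basis.

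\begin{remark}
For Chebyshev polynomials, $\kappa=0$ and $w=1$. After rescaling $z$, the algorithm multiplies two symmetric Laurent polynomials. By symmetry, the four products of their halves come down to the two products used in \cite{Gio}.
\end{remark}

\subsection{Comparison With Earlier Methods}

Table~\ref{tab:compare} recalls the bounds mentioned in the introduction. The fast conversions need a recurrence or a suitable generating series. A short basis may have neither, and then only the first line applies. The irrational Newton bases of Section~\ref{sec:short} fall under the second line, over which we gain a factor $\log n$.

\begin{table}[!ht]
\centering
\caption{Cost of multiplying polynomials of degree less than $n$}\label{tab:compare}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
\bf Basis & \bf Method & \bf nb. of operations\\
\hline
any graded basis & precomputed triangular conversions & $O(n^2)$\\
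Newton, orthogonal & conversions \cite{Ger,BSS10} & $O(\M(n)\log n)$\\
Jacobi, Hermite, Laguerre & conversions \cite{BSS08} & $O(\M(n))$\\
Chebyshev & direct reduction \cite{Gio} & $2\M(n)+O(n)$\\
\hline
any short graded basis & {\tt PM-Short}, with precomputation & $O(\M(n))$\\
\hline
\end{tabular}
\end{table}

\section{Equivalence of the Problems}\label{sec:equiv}

We now show that a short basis cannot make multiplication asymptotically cheaper either. Let $M_{mon}(n)$ and $M_p(n)$ be the problems of multiplying two polynomials of degree less than $n$ in monomial basis and in the basis $(p_m)$.

\begin{thm}\label{thm:equiv}
Let $(p_m)$ be a short graded basis of $\K[x]$, where $\K$ is any field. There is a constant $c$, depending only on the basis, such that each of the problems $M_{mon}(n)$ and $M_p(n)$ can be solved with at most $c$ calls to the other one and $cn$ operations in $\K$, using at most $cn$ precomputed scalars.
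\end{thm}
\begin{proof}
Section~\ref{sec:reduction} reduces $M_p$ to $M_{mon}$. For the converse, fix an integer $s>2\kappa+2\deg w$. Given $\sum_{i<n}a_ix^i$ and $\sum_{j<n}b_jx^j$, consider the polynomials
\[
a=\sum_{i<n}a_i\,q_{s(n+i)},\qquad b=\sum_{j<n}b_j\,q_{s(n+j)},
\]
of degree less than $2sn$. The expansions of $wa$ and $wb$ in $(e_k)$ are obtained in $O(n)$ operations, and ${\tt Recover}_1$ then gives $a$ and $b$ in the basis $(p_m)$. One call to $M_p(2sn)$, followed by ${\tt Expand}_1$, gives the expansion of $wab$ in $(e_k)$.

We look at its coefficients of index $k_d=s(2n+d)+\deg w$, for $0\le d\le2n-2$. The element $w\,e_{s(n+i)}e_{s(n+j)}$ is monic of degree $k_{i+j}$, and its $\ord$ is at least $k_{i+j}-2\deg w-2\kappa>k_{i+j}-s$. By Lemma~\ref{lem:expand}, its coefficient of index $k_d$ is $1$ if $d=i+j$, and $0$ otherwise. In a Chebyshev model, $w\,q_{s(n+i)}q_{s(n+j)}$ also contains three products involving a conjugate. Their degrees are at most $sn+\kappa+\deg w<k_0$, so they do not contribute. Hence the coefficient of $e_{k_d}$ in $wab$ is $\sum_{i+j=d}a_ib_j$.

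This reduces $M_{mon}(n)$ to one instance of $M_p(2sn)$. For $n\ge2s$, cutting the operands into blocks of length $\lfloor n/(2s)\rfloor$ leads to a bounded number of instances of $M_p(n)$. The smaller values of $n$ have a bounded cost.
\end{proof}

\section{Conclusion}

Among graded bases of $\K[x]$, a product formula of bounded length has only two possible origins, which generalize the identity $x^ix^j=x^{i+j}$ and the identity (\ref{eq:cheb}). In both cases, multiplication has the same cost as in monomial basis, up to a constant factor and a precomputation.

Our proof uses compactness. It gives neither a procedure to find the model nor a bound on the constant of Theorem~\ref{thm:equiv} in terms of $\tau$, and it would be interesting to know whether such a bound exists. We have not studied numerical stability. Three further cases remain open: bases whose products are short only on average, bases which are not graded, and bases in several variables.

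\end{document}
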